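\documentclass[11pt]{article}

\usepackage{amssymb,latexsym,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{rk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Construction of bipotentials without a minimax theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bipotentials describe non associated constitutive laws as the case of equality in an inequality of Fenchel type. Buliga, de Saxc\'e and Vall\'ee used a minimax theorem of Fan to show that a Fan bi-implicitly convex lagrangian cover of a graph produces a bipotential for that graph.

We give a short, self-contained proof of their theorem which uses no minimax result. It consists of exchanging two infima and writing an epigraph as a projection.
\end{abstract}

{\bf MSC-class:} 49J53; 49J52; 26B25

\section{Introduction}

The constitutive law of a standard material links two dual variables $x$, $y$ by the equality $\phi(x)+\phi^{*}(y)=\langle x,y\rangle$, where $\phi$ is a convex potential. Dry friction and several laws of plasticity are not of this form. To treat such laws, de Saxc\'e and Feng \cite{saxfeng} replaced the sum $\phi(x)+\phi^{*}(y)$ by a separately convex function $b(x,y)$, called a bipotential.

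Suppose that the graph of a law is the union of the graphs of standard laws with potentials $\phi_{\lambda}$. A candidate for $b$ is then the infimum over $\lambda$ of $\phi_{\lambda}(x)+\phi_{\lambda}^{*}(y)$, but this function need not be separately convex. Buliga, de Saxc\'e and Vall\'ee found two conditions under which it is a bipotential: bi-implicit convexity (\cite{bipo1}, Theorem 6.7) and Fan bi-implicit convexity (\cite{bipo2}, Theorem 4.4). This note concerns the second result.

The only earlier proof known to us is that of \cite{bipo2}, which appears again in Section 12 of the survey \cite{survey}. It has two parts. First, the minimax theorem of Fan \cite{kyfan} is applied to an auxiliary function, and the two sides of the minimax equality are computed in order to exhibit $b(x,\cdot)$ as a Fenchel conjugate. Second, the remaining properties of $b$ are taken from the last three steps of the proof of Theorem 6.7 in \cite{bipo1}, which rest on Propositions 6.3 and 6.4 of that paper.

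Here each part is replaced by one formula. The main observation is that the epigraph of $b(x,\cdot)$ is described by a system of inequalities, (\ref{epi}) below, and that Fan's convexity condition lets us average two solutions of this system. Hence an infimum never has to be exchanged with a supremum. The remaining properties are read from the identity (\ref{zero}). The only theorem of Convex Analysis that we need is $\phi_{\lambda}^{**}=\phi_{\lambda}$ for the given potentials, which the proof in \cite{bipo2} also needs when it exchanges $\phi_{\lambda}$ and $\phi_{\lambda}^{*}$.

The tools are classical. Minimization over a compact parameter is well known to preserve lower semicontinuity, and this is applied to covers in Step 2 of the proof of Theorem 6.7 in \cite{bipo1}. For a compact convex set of parameters, the direct verification that an infimum of conjugates is convex and lower semicontinuous is a known step towards minimax theorems; see Ghitri and Hantoute \cite{ghitri}, Lemmas 5 and 6. Identities of the form (\ref{zero}) go back to Laborde and Renard \cite{laborde}, and their use for checking the axioms of a bipotential is Proposition 2.6 of \cite{bipo3}. None of these results is assumed below.

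\section{Notations and definitions}

As in \cite{bipo2}, the real locally convex spaces $X$ and $Y$ are paired by a bilinear form $\langle\cdot,\cdot\rangle$ and carry topologies compatible with it. Thus the continuous linear functionals are the maps $\langle\cdot,y\rangle$ on $X$ and the maps $\langle x,\cdot\rangle$ on $Y$.

We write $\Gamma(X)$ for the set of convex, lower semicontinuous functions from $X$ to $\bar{\mathbb{R}}=\mathbb{R}\cup\{+\infty\}$, and $\Gamma_{0}(X)$ for the real valued ones. A function $\phi$ lies in $\Gamma(X)$ exactly when its epigraph $\{(x,t)\in X\times\mathbb{R}\mid\phi(x)\leq t\}$ is convex and closed. The conjugate of $\phi$ is
$$\phi^{*}(y)\ =\ \sup_{z\in X}\left\{\langle z,y\rangle-\phi(z)\right\}\ .$$
At a point $x$ where $\phi$ is finite, the relation $y\in\partial\phi(x)$ means that $x$ minimizes $\phi-\langle\cdot,y\rangle$. The same notations apply to functions on $Y$.

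Two textbook facts will be used.
\begin{enumerate}
\item[(i)] (Fenchel--Moreau; \cite{ekeland}, Chapter I.) If $\phi\in\Gamma_{0}(X)$ then $\phi^{**}=\phi$.
\item[(ii)] If $\Lambda$ is a compact space, $P$ is a topological space and $C\subset\Lambda\times P$ is closed, then the projection of $C$ on $P$ is closed.
\end{enumerate}
To see (ii), take $p$ outside the projection and cover $\Lambda\times\{p\}$ by finitely many open boxes $U_{i}\times V_{i}$ which miss $C$, with $p\in V_{i}$. The neighbourhood $\bigcap_{i}V_{i}$ of $p$ misses the projection.

\section{Bipotentials}

We recall the definitions from \cite{bipo1}, \cite{bipo2} which enter the statement of the theorem.

\begin{defi}\label{defbipo}
A function $b:X\times Y\rightarrow\bar{\mathbb{R}}$ is called a bipotential if, for all $x\in X$ and $y\in Y$:
\begin{enumerate}
\item[(a)] $b(\cdot,y)\in\Gamma(X)$ and $b(x,\cdot)\in\Gamma(Y)$;
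\item[(b)] $b(x,y)\geq\langle x,y\rangle$;
\item[(c)] each of the relations $y\in\partial b(\cdot,y)(x)$ and $x\in\partial b(x,\cdot)(y)$ is equivalent to $b(x,y)=\langle x,y\rangle$.
\end{enumerate}
The pairs $(x,y)$ with $b(x,y)=\langle x,y\rangle$ form its graph $M(b)$.
\end{defi}

Similarly, for $\phi\in\Gamma(X)$ we put
$$M(\phi)\ =\ \left\{(x,y)\in X\times Y\mid\phi(x)+\phi^{*}(y)=\langle x,y\rangle\right\}\ .$$
A BB-graph is a non empty set $M\subset X\times Y$ whose sections $\{y\mid(x,y)\in M\}$ and $\{x\mid(x,y)\in M\}$ are all convex and closed.

\begin{defi}\label{defcover}
A family $(\phi_{\lambda})_{\lambda\in\Lambda}$ in $\Gamma(X)$ is called a convex lagrangian cover of the non empty set $M\subset X\times Y$ if:
\begin{enumerate}
\item[(a)] the topological space $\Lambda$ is compact and non empty;
\item[(b)] $f(\lambda,x,y)=\phi_{\lambda}(x)+\phi_{\lambda}^{*}(y)$ is lower semicontinuous in $(\lambda,y)$ for each fixed $x$, and in $(\lambda,x)$ for each fixed $y$;
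\item[(c)] $M$ is the union of the sets $M(\phi_{\lambda})$, $\lambda\in\Lambda$.
\end{enumerate}
\end{defi}

\section{Main result}

From now on all the functions $\phi_{\lambda}$ and $\phi_{\lambda}^{*}$ are real valued, as in Section 4 of \cite{bipo2}. For $x,z\in X$ and $y,u\in Y$ we set
$$g(x,\lambda,z)=\phi_{\lambda}(x)-\phi_{\lambda}(z)\ ,\qquad
h(y,\lambda,u)=\phi_{\lambda}^{*}(y)-\phi_{\lambda}^{*}(u)\ .$$

\begin{defi}\label{deffan}
The cover is called Fan bi-implicitly convex if the following holds whenever $\lambda_{1},\lambda_{2}\in\Lambda$ and $\alpha,\beta\geq0$, $\alpha+\beta=1$. For each $x\in X$ there is $\lambda\in\Lambda$ with
\begin{equation}\label{fang}
g(x,\lambda,z)\ \leq\ \alpha\,g(x,\lambda_{1},z)+\beta\,g(x,\lambda_{2},z)\qquad\mbox{for all }z\in X\ ,
\end{equation}
and for each $y\in Y$ there is $\mu\in\Lambda$ with
\begin{equation}\label{fanh}
h(y,\mu,u)\ \leq\ \alpha\,h(y,\lambda_{1},u)+\beta\,h(y,\lambda_{2},u)\qquad\mbox{for all }u\in Y\ .
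\end{equation}
\end{defi}

This is Definition 4.2 of \cite{bipo2}, written out as it is used there: the functions $g(x,\cdot,\cdot)$ on $\Lambda\times X$ and $h(y,\cdot,\cdot)$ on $\Lambda\times Y$ are convex with respect to $\lambda$ in the sense of Fan \cite{kyfan}. We can now state Theorem 4.4 of \cite{bipo2}.

\begin{thm}[Buliga, de Saxc\'e, Vall\'ee]\label{main}
Consider a BB-graph $M$ and a convex lagrangian cover $\lambda\mapsto\phi_{\lambda}\in\Gamma_{0}(X)$ of $M$, indexed by a compact Hausdorff space $\Lambda$. Assume that:
\begin{enumerate}
\item[(a)] the real numbers $\phi_{\lambda}(x)$ and $\phi_{\lambda}^{*}(y)$ depend continuously on $\lambda$, for each $x\in X$ and each $y\in Y$;
\item[(b)] the cover is Fan bi-implicitly convex.
\end{enumerate}
Then
$$b(x,y)\ =\ \inf_{\lambda\in\Lambda}\left\{\phi_{\lambda}(x)+\phi_{\lambda}^{*}(y)\right\}$$
is a real valued bipotential with graph $M(b)=M$.
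\end{thm}

\paragraph{Proof.}
By hypothesis (a) and compactness, the infimum defining $b$ is attained, so $b$ is real valued. Since $\phi_{\lambda}^{**}=\phi_{\lambda}$, the hypotheses are symmetric under the exchange of $(X,\phi_{\lambda},g)$ with $(Y,\phi_{\lambda}^{*},h)$, which swaps the arguments of $b$. In Definition \ref{defbipo} it is therefore enough to check the assertions about $b(x,\cdot)$. Fix $x\in X$.

\medskip

{\bf (Step 1.)} Exchanging two infima gives
\begin{equation}\label{zero}
\inf_{y\in Y}\left\{b(x,y)-\langle x,y\rangle\right\}\ =\ \inf_{\lambda\in\Lambda}\left\{\phi_{\lambda}(x)-\phi_{\lambda}^{**}(x)\right\}\ =\ 0\ .
\end{equation}
Hence $b(x,y)\geq\langle x,y\rangle$. The relation $x\in\partial b(x,\cdot)(y)$ says that $y$ attains the infimum on the left, that is, $b(x,y)=\langle x,y\rangle$. As $b(x,y)$ is a minimum, this equality holds exactly when $\phi_{\lambda}(x)+\phi_{\lambda}^{*}(y)=\langle x,y\rangle$ for some $\lambda$. Thus $M(b)=\bigcup_{\lambda}M(\phi_{\lambda})=M$.

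\medskip

{\bf (Step 2.)} It remains to show that the epigraph $E\subset Y\times\mathbb{R}$ of $b(x,\cdot)$ is closed and convex. Because the minimum is attained, and by the definition of $\phi_{\lambda}^{*}$, a pair $(y,t)$ belongs to $E$ if and only if some $\lambda\in\Lambda$ satisfies
\begin{equation}\label{epi}
\langle z,y\rangle+g(x,\lambda,z)\ \leq\ t\qquad\mbox{for all }z\in X\ .
\end{equation}
For each $z$ the left hand side is continuous in $(\lambda,y)$, by hypothesis (a). So the solutions $(\lambda,y,t)$ of (\ref{epi}) form a closed subset of $\Lambda\times Y\times\mathbb{R}$, and its projection $E$ is closed by (ii).

Finally, let $(\lambda_{1},y_{1},t_{1})$ and $(\lambda_{2},y_{2},t_{2})$ solve (\ref{epi}), and let $\alpha,\beta\geq0$, $\alpha+\beta=1$. Add the two inequalities with weights $\alpha$, $\beta$ and choose $\lambda$ as in (\ref{fang}). We obtain
$$\langle z,\alpha y_{1}+\beta y_{2}\rangle+g(x,\lambda,z)\ \leq\ \alpha t_{1}+\beta t_{2}\qquad\mbox{for all }z\in X\ .$$
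Thus $(\alpha y_{1}+\beta y_{2},\alpha t_{1}+\beta t_{2})\in E$, and $E$ is convex. $\quad\blacksquare$

\medskip

We close with three by-products of the argument.

\begin{rk}\rm
We have not used that $\Lambda$ is Hausdorff, that $M$ is a BB-graph, or condition (b) of Definition \ref{defcover}. Moreover, (\ref{zero}) and its symmetric counterpart show that $b$ is a strong bipotential in the sense of \cite{bipo3}, Definition 2.5.
\end{rk}

\begin{rk}\rm
The representation of $b$ which is obtained in \cite{bipo2} from Fan's theorem can be recovered afterwards. Exchanging two suprema shows that the conjugate of $b(x,\cdot)$ is
$$\overline{x}(z)\ =\ \max_{\lambda\in\Lambda}\left\{\phi_{\lambda}(z)-\phi_{\lambda}(x)\right\}\ .$$
Since $b(x,\cdot)\in\Gamma_{0}(Y)$ by Step 2, fact (i) gives $b(x,y)=\overline{x}^{\,*}(y)$.
\end{rk}

\begin{rk}\rm
For arbitrary $(\lambda_{i},y_{i})\in\Lambda\times Y$, take $t_{i}=f(\lambda_{i},x,y_{i})$ at the end of Step 2. The conclusion reads
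$$f(\lambda,x,\alpha y_{1}+\beta y_{2})\ \leq\ \alpha f(\lambda_{1},x,y_{1})+\beta f(\lambda_{2},x,y_{2})\ .$$
Together with the symmetric inequality coming from (\ref{fanh}), this is the bi-implicit convexity of \cite{bipo1}, Definition 6.6. Every Fan bi-implicitly convex cover is therefore bi-implicitly convex, and the construction of \cite{bipo2} turns out to be a particular case of that of \cite{bipo1}.
\end{rk}

\end{document}
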